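# When Generated Samples Reveal the Collapse: A Birthday Law for Diffusion Models with the Exact Empirical Score

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model driven by the exact empirical score collapses onto its $n$ training points. We determine when this can be seen from its outputs, by an observer who knows the data distribution but not the training set. The model is stopped at a time $t>0$, or completed from that time by dynamics that ignore the training set, and it produces $m\le n^{1-\varepsilon}$ samples. Uniformly over all data distributions, dimensions and times, we prove that the likelihood ratio between these samples and fresh ones has asymptotically the same law as in a Poisson model where every tuple of samples is an independent piece of evidence. This gives the exact asymptotic error of the best test. A second theorem locates the number of samples needed to exhibit two outputs that come from the same training point.

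For data of norm $O(\sqrt d)$ in dimension $d$, the entropy criterion for collapse is the limit of a hierarchy of criteria, the $k$-th of which guarantees that $m\gg n^{1-1/k}$ samples suffice for both tasks. For mixtures of two isotropic Gaussians we compute both sample exponents. When $1\ll\log n\ll d$, the collapse of such a mixture is invisible to $n^{1-\varepsilon}$ samples during asymptotically half of the collapsed regime.

## Introduction

Diffusion models [1–3] have become a standard way to generate images, sound and video, and their outputs are increasingly used in place of real data. It therefore matters whether these outputs are new or are disguised copies of the training set. Biroli, Bonnaire, de Bortoli and Mézard [4] studied this question for a model that has learned the exact empirical score. Its backward trajectories first choose a class (speciation). Later, at a time $t_C$, they attach to a single training point (collapse). The time $t_C$ is the one at which the mutual information between a data point and its noised version equals $\log n$. In this form the criterion is the soft-covering threshold of information theory [5], and it has been extended to other observation channels in [6].

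This criterion describes what can be seen by someone who holds the training set. So do the usual statistical tests of memorization [7, 8], while other diagnostics require access to the score [9]. A user or an auditor often has only the outputs. How many outputs are as good as fresh data, and how many are needed to expose a copy?

The classical tool is the birthday paradox. Arora, Risteski and Zhang [10] used duplicates to estimate the support of a generator, and Carlini et al. [11] extracted training images by searching for cliques of similar generations. For exact copies of continuous data, about $\sqrt n$ samples are necessary and sufficient. For noisy copies, two outputs from the same training point may look no more alike than many unrelated pairs. The evidence is then spread over all pairs, triples and larger groups. To our knowledge, its optimal use was not known even for Gaussian data.

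The closest mathematical results concern sparse mixtures [12–14], where the observations are independent, and planted matchings in random graphs [15], where each pair carries its own observation. Bounds for a related family of exchangeable laws appear in [16]. In our problem all the tuples are functions of the same $m$ points, and their dependence is set by an arbitrary data distribution. Our main theorem shows that this dependence is asymptotically irrelevant when $m\le n^{1-\varepsilon}$.

We first state the general results. We then solve the Gaussian mixture of [4], and relate the thresholds for general bounded data to the excess entropy introduced there. The longer proofs are in the SI Appendix.

## Main Results and Setting

The training points $a_1,\dots,a_n$ are drawn independently from a law $P_0$ on $\mathbb R^d$. The forward process sends $a$ to $e^{-t}a+\sqrt{\Delta_t}\,z$, with $\Delta_t=1-e^{-2t}$ and $z$ standard Gaussian. The backward process with the exact empirical score, started from its exact marginal, has at time $t$ the law
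$$P_t^e=\frac1n\sum_{\mu=1}^n\mathcal N(e^{-t}a_\mu,\Delta_tI).$$

The *stopped model* outputs its state at a time $t>0$. A *completed model* continues from that state with dynamics that do not depend on the training set. With the population score, for example, it keeps the coarse content of a training point and redraws the details.

In both cases, output $Y_i$ is obtained by choosing a uniform index $J_i$, its *parent*, and sampling from a kernel $W(a_{J_i},\cdot)$. The outputs are independent given the training set. Moreover $W(a,\cdot)$ has a density $w(a,\cdot)$ with respect to $P=\int W(a,\cdot)P_0(da)$. Theorems 1 and 2 hold for every kernel with this property.

Let $Q_m$ be the law of $(Y_1,\dots,Y_m)$, averaged over the training set. An observer knows $P_0$, $W$ and $n$, and considers two tasks.

- **Detection:** distinguish $Q_m$ from the law $P^{\otimes m}$ of fresh samples. It is *possible* if their total variation distance tends to $1$, and *impossible* if it tends to $0$.
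- **Linking:** output $i\ne j$ with $J_i=J_j$. It is *possible* if the best success probability tends to $1$, and *impossible* if it tends to $0$.

All limits are as $n\to\infty$. Unless stated otherwise, $d$, $P_0$, $W$ and $m$ may depend on $n$ in any way.

We call outputs with the same parent *siblings*. The law $\Gamma_k$ of $k$ siblings has density $L_k$ with respect to $P^{\otimes k}$. We set
$$L_k(y_1,\dots,y_k)=\int\prod_{i=1}^kw(a,y_i)\,P_0(da),\qquad \ell_k=\frac{L_k}{n^{k-1}},$$
and omit the index $k$ when it is clear. Roughly, $\ell_k$ is the odds that $k$ given outputs are siblings rather than unrelated. After modifying $w$ on a null set, we have everywhere
$$\ell_1=1,\qquad \int\ell_{k+1}(y,y')\,P(dy')=\frac{\ell_k(y)}n. \tag{1}$$

The two tasks are governed by two weighted counts of sibling groups:
$$B=\sum_{k\ge2}\frac{m^k}{k!\,n^{k-1}}\,\mathbb E_{\Gamma_k}\min(1,\ell_k),\qquad C(b)=\sum_{k\ge2}\frac{m^k}{k!\,n^{k-1}}\,\Gamma_k(\ell_k>b).$$

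To describe detection exactly, take a Poisson process $\Pi$ of tuples, in which $k$-tuples have intensity $m^kP^{\otimes k}/k!$ for each $k\ge2$. Multiplying this intensity by $1+\ell$ gives the likelihood ratio
$$R^*=\exp\Big(-\sum_{k\ge2}\frac{m^k}{k!\,n^{k-1}}\Big)\prod_{y\in\Pi}\big(1+\ell(y)\big).$$

**Theorem 1 (birthday law).** *Fix $\varepsilon>0$ and let $m\le n^{1-\varepsilon}$. Let $R=dQ_m/dP^{\otimes m}$, viewed under $P^{\otimes m}$. For each $\theta\in(0,1)$, with $\varphi_\theta(x)=1+\theta x-(1+x)^\theta$,*
$$\mathbb ER^\theta=e^{-h_\theta}+o(1),\qquad h_\theta=\sum_{k\ge2}\frac{m^k}{k!}\,\mathbb E_{P^{\otimes k}}\,\varphi_\theta(\ell_k). \tag{2}$$
*Moreover $\mathbb Eg(R)-\mathbb Eg(R^*)\to0$ for every bounded continuous $g$, and*
$$\mathrm{TV}(Q_m,P^{\otimes m})=1-\mathbb E\min(1,R^*)+o(1).$$
*Detection is impossible if and only if $B\to0$, and possible if and only if $B\to\infty$.*

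When $B\to0$, every statistical procedure behaves on generated samples as it does on fresh ones. This can happen even when the number of sibling pairs, about $m^2/2n$, is a power of $n$.

**Theorem 2 (linking).** *Fix $\varepsilon,\delta>0$ and let $2\le m\le n^{1-\varepsilon}$. If $C(n^{\delta})\to\infty$, linking is possible. If $C(n^{-\delta})\to0$, it is impossible.*

Thus detection can add up many weak coincidences, whereas linking needs a strong one.

Averaging over the training set hides nothing. For any test or linking rule, the probability of acceptance or success given the training set has variance at most $m/4n$ (SI Appendix B.3). Each rule therefore has asymptotically the same performance on most training sets.

## Analysis of Gaussian mixtures

As in [4], let $P_0$ be the equal mixture of $\mathcal N(\pm v,\sigma^2I)$, with $\sigma$ fixed and $v$ arbitrary. We consider the stopped model. Within a class, two siblings have correlation
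$$r=r(t)=\frac{\sigma^2}{\sigma^2+e^{2t}-1}.$$
We say that a task has *exponent* $\kappa\le1$ if, for $m=\lfloor n^x\rfloor$ with $0<x<1$ fixed, it is impossible when $x<\kappa$ and possible when $x>\kappa$.

Let $\omega(x)=x-\log(1+x)$, with $\omega(x)=+\infty$ for $x\le-1$, and put
$$2\psi_k(\theta)=\theta\,\omega\big((k-1)r\big)+\omega\big(-\theta(k-1)r\big)+(k-1)\big[\theta\,\omega(-r)+\omega(\theta r)\big].$$

**Theorem 3.** *Consider either of the following limits.*

*(i) $t$ is fixed and $(\log n)/d\to\alpha\in(0,\infty)$. Set $\Psi_k=\psi_k/\alpha$.*

*(ii) $\log n=o(d)$ and $dr^2/(4\log n)\to u\in[0,\infty)$. Set $\Psi_k(\theta)=k(k-1)u\,\theta(1+\theta)$.*

*The exponents of detection and linking are*
$$\kappa_D=\max_{0\le\theta\le1}\frac{1+\theta-\Psi_2(\theta)}2,\qquad \kappa_L=\min\Big\{1,\ \inf_{k\ge2}\,\sup_{\theta\ge0}\frac{(k-1)(1+\theta)-\Psi_k(\theta)}k\Big\}.$$

For $v=0$, the model completed with the population score has Gaussian siblings of correlation $r^2$. The theorem then holds with $r^2$ in place of $r$.

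**Detection.** The collapse time of [4] solves $r(t_C)=1-n^{-2/d}$. Define a *birthday time* $t_B<t_C$ by
$$r(t_B)^2=1-n^{-2/d}.$$
In the limit (i),
$$\kappa_D=\max_{0\le\theta\le1}\Big\{\frac{1+\theta}2+\frac{\theta\log(1-r^2)+\log(1-\theta^2r^2)}{4\alpha}\Big\}.$$
The function in braces is concave. Its slope at $0$ shows that $\kappa_D=1/2$ exactly when $r^2\ge1-e^{-2\alpha}$. Between $t_B$ and $t_C$ the model has collapsed, but $\sqrt n$ samples cannot show it.

In the limit (ii) the gap is wide. There $t_C=\frac12\log(d/\log n)+O(1)$, $t_B=\frac12t_C+O(1)$, and $u=\lim\frac12e^{-4(t-t_B)}$. We find
$$\kappa_D=\begin{cases}1-2u,&0\le u\le1/6,\\ (1+2u)^2/(16u),&1/6\le u\le1/2,\\ 1/2,&u\ge1/2.\end{cases} \tag{3}$$
This is the boundary of Ingster [12] and Donoho and Jin [13], applied to the pairs as though they were independent. The theorem shows that no use of larger groups improves it.

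If $t-t_B\to\infty$, then $u=0$, and $n^{1-\varepsilon}$ outputs are indistinguishable from fresh samples for every $\varepsilon>0$. This covers asymptotically half of the collapsed interval $(0,t_C)$.

**Linking.** In the limit (ii), $\kappa_L=1/2$ for $u\ge1/2$, and
$$\kappa_L=\min_{k\ge2}\frac{(k-1)(1+ku)^2}{4k^2u}\qquad(0<u\le1/2). \tag{4}$$
The two exponents agree for $u\ge1/6$. Linking is strictly harder than detection for $0<u<1/6$.

The minimum in (4) is attained by pairs down to $u_*=(\sqrt6-1)/14$. As $u$ decreases further, it is attained successively by groups of size $7,8,9,\dots$. The linking exponent therefore has infinitely many transitions, and the sizes $3$ to $6$ are never optimal.

## Generalization to arbitrary bounded data

Let $s(t)$ be the entropy per coordinate of the noised population law. The excess entropy of [4] is
$$f(t)=\frac{\log n}d+\frac12\log(2\pi e\Delta_t)-s(t),$$
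and the criterion for the collapsed regime is $f(t)<0$. The same function controls what the outputs reveal. Define $t_k$ by $e^{2t_k}-1=(e^{2t}-1)/k$. This is the noise level of the average of $k$ siblings.

**Theorem 4.** *Fix $c,t,\eta>0$. Suppose that $P_0$ is supported in the ball $\{|a|\le c\sqrt d\}$, and consider the stopped model. If for a fixed $k\ge2$*
$$f(t_k)-k\,f(t)\ge\eta, \tag{5}$$
*then detection and linking are both possible whenever $m/n^{1-1/k}\to\infty$. If $f(t)\le-\eta$, then (5) holds for some $k$ that depends only on $c,t,\eta$.*

*Proof.* The mutual information between a data point and its version at time $t$ is $I(t)=\log n-d\,f(t)$. The average of $k$ siblings is sufficient for their parent point. Hence $\mathbb E_{\Gamma_k}\log L_k=kI(t)-I(t_k)$, that is,
$$\mathbb E_{\Gamma_k}\log\ell_k=d\,[f(t_k)-kf(t)].$$
The Gaussian capacity bound gives
$$-f(t_k)\le \frac{I(t_k)}d\le\frac12\log\Big(1+\frac{kc^2}{e^{2t}-1}\Big).$$
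This grows only logarithmically in $k$, which proves the last assertion.

Now assume (5). Then $(k-1)\log n\le kI(t)=O(d)$. Since $\log w(a,y)\le(|y|+c\sqrt d)^2/(2\Delta_t)$, we have $\mathbb E_{\Gamma_k}(\log\ell_k)_+^2=O(d^2)$. The mean of $\log\ell_k$ is at least $\eta d$, so by Cauchy–Schwarz $\Gamma_k(\ell_k>e^{\eta d/2})$ is bounded away from $0$.

For a small fixed $\delta>0$, it follows that $B\ge C(n^\delta)\ge c'm^k/n^{k-1}$ with $c'>0$. Discard samples so that $m\le n^{1-1/(2k)}$, and apply Theorems 1 and 2. ∎

**Every exponent $1-1/k$ occurs.** Pairs suffice for detection in Theorem 3, but not in general. Let $P_0$ be uniform on $\sqrt d\,e_1,\dots,\sqrt d\,e_d$, with $d$ a large power of two. Choose $t$ so that
$$\beta^2:=\frac d{e^{2t}-1}=2\gamma\log d,\qquad \frac1k<\gamma<\frac1{k-1},$$
with $\gamma$ fixed. With respect to pure noise, $\Gamma_j$ has density $d^{-1}\sum_i\exp(\beta\sqrt j\,g_i-j\beta^2/2)$, where the $g_i$ are independent standard Gaussians. This normalized partition function of the random energy model tends in probability to $1$ if $j\gamma<1$, and to $0$ if $j\gamma>1$ [17].

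Thus $\mathrm{TV}(\Gamma_j,P^{\otimes j})$ tends to $0$ for $j<k$, and to $1$ for $j=k$. Let $n$ grow so slowly with $d$ that $n\Gamma_j(L_j>2)\to0$ for $j<k$ and $\Gamma_k(L_k>n^k)\to1$. In $B$ and $C(n^{\pm1/2})$, the terms $j<k$ then vanish, and the other terms have a sum of order $m^k/n^{k-1}$. Both exponents equal $1-1/k$.

## Discussion

Collapse, its detection and the identification of copies have different thresholds. Collapse concerns one output and the training set. Detection and linking concern the outputs alone, and both are determined by the laws of siblings. In particular, a birthday test that finds nothing does not show that a model generalizes.

Our results assume the exact empirical score down to time $t$, or more generally a generator in which each output depends on one uniformly chosen training point. Trained networks that combine several training points are not covered. Theorem 1 gives no rate of convergence and does not treat $m=n^{1-o(1)}$.

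The observer is assumed to know $P_0$ and to have unlimited computing power. This strengthens the impossibility statements, but the matching procedures require evaluating $\ell_k$. How well they can be approximated with a learned reference model remains open.

# Supplementary Information (SI) Appendix

Write $\lambda=m/n$ and fix an integer $K\ge\max(2,1/\varepsilon)$. For $m\le2n^{1-\varepsilon}$,
$$\sum_{k>K}k\,\frac{n\lambda^k}{k!}\to0. \tag{6}$$
So the terms $k>K$ contribute $o(1)$ to $B$, $C$ and $h_\theta$, and with probability tending to one there are no $K+1$ siblings. We also have $B,\,C(b)\le m^2/n$.

## A. Proof of Theorem 1

We use the following facts about a Poisson process $\xi$ with finite intensity $\nu$ [18, Chapters 12, 18, 19]. Let $I_j$ be its multiple Wiener–Itô integrals. Let $D_y\phi(\xi)=\phi(\xi+\delta_y)-\phi(\xi)$, and for a tuple let $D_y=D_{y_1}\cdots D_{y_j}$. All functions below are bounded.

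- **(P1)** Integrals of different orders are orthogonal, and $\mathbb EI_j(g)^2=j!\|g\|_2^2$ for symmetric $g$. If $\phi_j(y)=\mathbb ED_y\phi$ on $j$-tuples, then $\mathbb E[\phi I_j(g)]=\langle\phi_j,g\rangle$ and $\mathbb E\phi^2=\sum_{j\ge0}\|\phi_j\|_2^2/j!$.
- **(P2)** $\mathbb E\prod_iI_{j_i}(g_i)$ is a sum over partitions of all the arguments. Each block has at least two elements, and at most one from each $g_i$. The term of a partition is the integral of $\prod_ig_i$ with the arguments in each block identified.
- **(P3)** Under the intensity $(1-s)\nu_0+s\nu_1$, we have $\frac d{ds}\mathbb E\phi=\int\mathbb ED_y\phi\,(\nu_1-\nu_0)(dy)$.
- **(P4)** $e^{-z\int g\,d\nu}\prod_{y\in\xi}(1+zg(y))=\sum_{q\ge0}z^qI_q(g^{\otimes q})/q!$, pathwise and in $L^2$.

### A.1 Reduction to a Poisson model

It suffices to prove (2). Indeed $\mathbb E(R^*)^\theta=e^{-h_\theta}$. The variables $R$ and $R^*$ have mean one, so they are tight and their powers $\theta<1$ are uniformly integrable. A law on $[0,\infty)$ is determined by its moments of orders $\theta\in(0,1)$. Hence $R$ and $R^*$ have the same limit along any subsequence where both converge. The remaining claims follow from $1-\mathrm{TV}=\mathbb E\min(1,R)$, from $\varphi_\theta(x)\asymp\min(x,x^2)$ on $[0,\infty)$, and from the comparison of total variation with Hellinger distance.

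For real $m>0$, put $\nu=mP$ and $\tau=\sum_{k\ge1}\nu^{\otimes k}/k!$. The latter is a finite measure on nonempty tuples. Writing $|y|$ for the size of a tuple, we have
$$B=\int_{|y|\ge2}\min(\ell,\ell^2)\,d\tau.$$
Let $\mathbb P$ be the Poisson law with intensity $\nu$. Let $\mathbb Q$ be the law of the points of a Poisson process of tuples, called *families*, with intensity $e^{-\lambda}\ell\,\tau$. For a measure $\mathbb M\ll\mathbb P$, put $\rho(\mathbb M)=\mathbb E_{\mathbb P}(d\mathbb M/d\mathbb P)^\theta$.

**Proposition 5.** *If $m\le2n^{1-\varepsilon}$ and $B=O(1)$, then $\rho(\mathbb Q)=e^{-h_\theta}+o(1)$.*

We first deduce (2). Let $\rho_j$ be the value of $\mathbb ER^\theta$ for $j$ samples. It is nonincreasing in $j$.

Suppose the generator produces $M\sim\mathrm{Poisson}(m)$ samples. Each training point then has an independent $\mathrm{Poisson}(\lambda)$ number of children. The nonempty families are independent and distributed as in $\mathbb Q$, but their number is $\mathrm{Binomial}(n,1-e^{-\lambda})$ instead of Poisson with the same mean. These two laws are within total variation $\lambda$ [19]. Hence
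$$|\mathbb E\rho_M-\rho(\mathbb Q)|\le(2\lambda)^\theta.$$

By passing to subsequences, it is enough to treat three cases.

- If $m$ is bounded, both sides of (2) tend to $1$.
- If $m\to\infty$ and $B=O(1)$, apply the proposition with $m\pm m^{2/3}$. By (6) this changes $h_\theta$ by $o(1)$. Monotonicity of $\rho_j$ then gives (2).
- If $B\to\infty$, fix $T>0$. By (6) and continuity, there is eventually $m'\le m/2$ with $h_\theta(m')=T$. Then $\rho_m\le e^{-T}+o(1)$. Since $T$ is arbitrary, both sides of (2) tend to $0$.

The rest of this section proves the proposition.

### A.2 Removing the strongest coincidences

Fix $A\ge1$. Call a tuple *good* if it has size at most $K$ and all its subtuples, including itself, have $\ell\le A$. Let $\bar\ell=\ell\,\mathbf 1_{\rm good}$, and let $b_0=\int\ell\,\mathbf 1_{\ell>A}\,d\tau\le B$.

A bad tuple with $\ell\le A$ is either too large or has a proper subtuple with $\ell>A$. By (1) and (6),
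$$0\le\int(\ell\,\mathbf 1_{\ell\le A}-\bar\ell)\,d\tau\le(e^\lambda-1)b_0+o(1)=o(1). \tag{7}$$
The bad families therefore have total intensity $b=b_0+o(1)$.

Let $\bar{\mathbb Q}$ be the law obtained from the good families alone. Then $\mathbb Q=e^{-b}\bar{\mathbb Q}+\mathbb Q'$, where $\mathbb Q'$ is a subprobability. Let $E$ be the event that the configuration contains a tuple with $\ell>A$. We have $\mathbb P(E)\le\tau(\ell>A)\le B/A$, and $\mathbb Q'(E^c)=o(1)$ by (6). Subadditivity of $x^\theta$ and Hölder's inequality give
$$0\le\rho(\mathbb Q)-e^{-\theta b}\rho(\bar{\mathbb Q})\le\rho(\mathbb Q')\le(B/A)^{1-\theta}+o(1). \tag{8}$$

Define a symmetric function of tuples by
$$\chi(y)=e^{-\lambda}\sum_{j\ge0}\frac1{j!}\int\bar\ell(y,y')\,\nu^{\otimes j}(dy')-\mathbf 1_{|y|=1},$$
and let $\chi_k$ be its restriction to $k$-tuples. Subtuples of good tuples are good, so (1) gives
$$\int\bar\ell(y,y')\,\nu^{\otimes j}(dy')\le\lambda^j\bar\ell(y).$$
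Hence $e^{-\lambda}\bar\ell\le\chi\le\bar\ell$ on sizes at least $2$, and $-\lambda\le\chi_1\le0$.

The integral $\int|\chi_1|\,d\nu$ is the mean number of points in bad families, which is $O(1)$. So $\int\chi_1^2\,d\nu=O(\lambda)$. Also $\int_{|y|\ge2}\bar\ell^{\,2}d\tau\le AB$. Altogether, $\chi$ vanishes on sizes above $K$, and
$$|\chi|\le A,\qquad H:=\int\chi^2d\tau=O(1),\qquad \int|\chi(y,y')|\,\nu^{\otimes j}(dy')\le A\lambda\quad(|y|,j\ge1). \tag{9}$$

These bounds, together with (7) and $|\varphi_\theta'(x)|=O(\min(1,|x|))$ for $x\ge-1/2$, yield
$$\theta b+\int\varphi_\theta(\chi)\,d\tau=\int_{|y|\ge2}\big[\varphi_\theta(\ell)\mathbf 1_{\ell\le A}+\theta\ell\,\mathbf 1_{\ell>A}\big]d\tau+o(1).$$
The integral on the right differs from $h_\theta$ by at most $\int\ell^\theta\mathbf 1_{\ell>A}\,d\tau\le A^{\theta-1}B$. We may let $A\to\infty$ after $n\to\infty$. In view of (8), it remains to prove, for fixed $A$, that
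$$\rho(\bar{\mathbb Q})=\exp\Big(-\int\varphi_\theta(\chi)\,d\tau\Big)+o(1). \tag{10}$$

### A.3 Expansion of the likelihood ratio

Let $\bar R=d\bar{\mathbb Q}/d\mathbb P$. Under $\mathbb P$, put $S_0=1$ and
$$S_q=\sum_{k_1,\dots,k_q\ge1}\frac{I_{k_1+\dots+k_q}(\chi_{k_1}\otimes\dots\otimes\chi_{k_q})}{k_1!\cdots k_q!},\qquad G_N=\sum_{q<N}\frac{S_q}{q!}.$$
We do not need a second moment of $\bar R$. The single-point families supply enough independent randomness to bound the remainder in $L^1$.

**Lemma 6.** *For $\lambda\le\log2$, we have $\|\bar R-G_N\|_1\le2^{NK/2}\|S_N\|_2/N!$.*

*Proof.* For $s\in[0,1]$, let $\mathbb E_s$ refer to the process with family intensity $(1-s)\nu+se^{-\lambda}\bar\ell\,\tau$, where $\nu$ is placed on single points. It interpolates between $\mathbb P$ and $\bar{\mathbb Q}$.

Let $|\phi|\le1$. Adding a family $y$ changes $\phi$ by the sum of $D_{y'}\phi$ over the nonempty subtuples $y'$ of $y$. By (P3) and the definition of $\chi$,
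$$\frac{d^q}{ds^q}\mathbb E_s\phi=\mathbb E_s\mathcal L^q\phi,\qquad \mathcal L\phi=\int\chi(y)\,D_y\phi\;\tau(dy).$$
By (P1), $\mathbb E_0\mathcal L^q\phi=\mathbb E_0[\phi S_q]$.

For every $s$, single-point families have intensity at least $\nu/2$. The configuration is thus $\xi_1+\xi_2$, where $\xi_1$ is Poisson with intensity $\nu/2$ and is independent of $\xi_2$. Apply (P1) to the function $\xi_1\mapsto\mathbb E[\phi(\xi_1+\xi_2)\mid\xi_1]$. With $\phi_j(y)=\mathbb E_sD_y\phi$ on $j$-tuples, this gives
$$\sum_j\frac{2^{-j}}{j!}\|\phi_j\|^2_{L^2(\nu^{\otimes j})}\le1.$$
Write $S_N=\sum_{j\le NK}I_j(g_j)$ with symmetric $g_j$. By Cauchy–Schwarz,
$$|\mathbb E_s\mathcal L^N\phi|=\Big|\sum_j\langle g_j,\phi_j\rangle\Big|\le\Big(\sum_j2^jj!\|g_j\|_2^2\Big)^{1/2}\le2^{NK/2}\|S_N\|_2.$$
Apply Taylor's formula on $[0,1]$ and take the supremum over $\phi$. ∎

### A.4 Overlapping tuples are negligible

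Small contractions are the usual route to limit theorems for multiple integrals [20]. Here they follow from (9), for every data distribution.

**Lemma 7.** *Let $\lambda\le1$, and let $g_1,\dots,g_p\ge0$ depend on nonempty sets of variables $V_1,\dots,V_p$. Suppose that:*

- *every variable lies in at least two of the sets;*
- *$V_1\cap V_2\neq\emptyset$ and $V_1\ne V_2$;*
- *$g_i\le c$ and $\|g_i\|_2\le c$ for every $i$;*
- *integrating $g_i$ over any nonempty proper subset of its variables gives at most $c\lambda$.*

*Then $\int\prod_ig_i\le c^p\sqrt\lambda$.*

*Proof.* Let $T_i$ be the set of variables of $V_i$ that lie in at least two of $V_1,\dots,V_{i-1}$. We use the following variant of Finner's inequality [21], valid for any nonnegative functions satisfying the first condition:
$$\int\prod_ig_i\le\prod_i\ \sup_{y_{T_i}}\|g_i(y_{T_i},\cdot)\|_2. \tag{11}$$
To prove it, integrate the variables in decreasing order of the index of the second set containing them. At each step, apply Cauchy–Schwarz to the first two factors that contain the variable, and bound the others by their essential supremum in it. For the factor $g_i$, the variables of $V_i\setminus T_i$ are treated first, by $L^2$ norms. Those of $T_i$ are treated afterwards, by suprema. This gives (11).

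If some $T_i$ is neither empty nor equal to $V_i$, its factor in (11) is at most $c\sqrt\lambda$. The other factors are at most $c$, and we are done.

Otherwise, bound by $c$ every $g_i$ with $T_i=V_i$. The remaining functions include $g_1$ and $g_2$, and they cover each variable exactly twice. By symmetry, assume $V_1\cap V_2\ne V_1$. By Schur's test, $g_1$ has norm at most $c\lambda$ as an operator from functions of $V_1\cap V_2$ to functions of $V_1\setminus V_2$. Integrating $g_1g_2$ over $V_1\cap V_2$ thus gives a function with $L^2$ norm at most $c^2\lambda$. Apply (11) to this function and the remaining ones. All the sets $T_i$ are now empty, and the total bound is $c^p\lambda$. ∎

Let $I_q^*$ denote the multiple integrals of a Poisson process of tuples with intensity $\tau$, in which each tuple counts as one point. Put
$$U_j=\sum_k\frac{I_k(\chi_k^{\,j})}{k!},\qquad U_j^*=I_1^*(\chi^j),\qquad S_q^*=I_q^*(\chi^{\otimes q}).$$

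**Lemma 8.** *Each fixed joint moment of the variables $S_q,U_j$ differs by $o(1)$ from the same moment of $S_q^*,U_j^*$.*

*Proof.* Expand the first moment by (P2). There are boundedly many terms. Each is an integral of a product of copies of $\chi$ or of its powers, and a copy of size $k$ carries the weight $1/k!$. Every variable occurs in at least two copies. Copies that come from the same factor of the moment have disjoint variables.

By (9) and Lemma 7, a term is $o(1)$ if two copies have overlapping but unequal sets of variables. In the other terms, the copies are grouped into classes with identical sets of variables. Each class has at least two copies, all from different factors.

A class of $p$ copies of size $k$ can have its arguments matched in $(k!)^{p-1}$ ways, so its total weight is $1/k!$. Summing over $k$ gives the $\tau$-integral of the product of its functions. The resulting sum over groupings is exactly (P2) for the starred variables. ∎

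### A.5 Conclusion

Let $\bar R^*=\sum_qS_q^*/q!$, and let $G_N^*$ be the sum over $q<N$. By (P4), $\bar R^*$ equals $e^{-\int\chi d\tau}\prod_y(1+\chi(y))$, with the product over the tuple process. Therefore
$$\mathbb E(\bar R^*)^\theta=\exp\Big(-\int\varphi_\theta(\chi)\,d\tau\Big).$$
By (P1), $\|S_q^*\|_2^2=q!H^q$. Lemmas 6 and 8 then give
$$\|\bar R-G_N\|_1\le\frac{(2^KH)^{N/2}}{\sqrt{N!}}+o(1),\qquad \|\bar R^*-G_N^*\|_2^2=\sum_{q\ge N}\frac{H^q}{q!}. \tag{12}$$

Pass to a subsequence along which $\int\chi^jd\tau$ converges for every $j\ge2$. The centered vector $U^*=(U_1^*,\dots,U_N^*)$ has joint cumulants $\int\chi^{j_1+\dots+j_p}d\tau$ of order $p\ge2$, and these are bounded by $HA^{Np}$. It therefore converges to a law that is determined by its moments. By Lemma 8, $U=(U_1,\dots,U_N)$ converges to the same law.

For small $z$, (P4) gives
$$\sum_q\frac{z^qS_q^*}{q!}=\exp\Big(zU_1^*+\sum_{j\ge2}\frac{(-1)^{j-1}z^j}j\Big[U_j^*+\int\chi^jd\tau\Big]\Big).$$
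So $G_N^*=\mathsf p(U^*)$ for a polynomial $\mathsf p$ of bounded degree whose coefficients converge. By Lemma 8, $\mathbb E(G_N-\mathsf p(U))^2\to0$.

Hence $G_N$ and $G_N^*$ have the same limit law. Both are bounded in $L^2$, so
$$\mathbb E(G_N)_+^\theta-\mathbb E(G_N^*)_+^\theta\to0.$$
The function $x_+^\theta$ is $\theta$-Hölder. Letting $N\to\infty$ in (12) proves (10), and with it Theorem 1. ∎

## B. Proof of Theorem 2

Let $\pi$ be the partition of the outputs by parent. The joint density of $(\pi,Y)$, with respect to counting measure and $P^{\otimes m}$, is
$$\prod_{j=0}^{|\pi|-1}\Big(1-\frac jn\Big)\prod_{S\in\pi}\ell(y_S). \tag{13}$$
The same formula holds for any subset of the outputs.

### B.1 Impossibility

Let $b=n^{-\delta}$. In this subsection, call a tuple *good* if it has size at most $K$ and all its subtuples of size at least $2$, including itself, have $\ell\le b$. Put $\bar\ell=\ell\,\mathbf 1_{\rm good}$. Let $\mathcal G$ be the event that all blocks of $\pi$ are good. A union bound gives $\Pr(\mathcal G^c)\le C(b)+o(1)\to0$.

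Splitting a given block $S$ into singletons is an injective map on the partitions that contain $S$. For $|S|\le K$ and large $n$, (13) therefore gives $\Pr(S\in\pi\mid Y)\le2\ell(Y_S)$. Hence
$$\Pr(J_i=J_j,\ \mathcal G\mid Y)\le2Z_{ij},\qquad Z_{ij}=\sum_{S\supseteq\{i,j\}}\bar\ell(Y_S).$$
Any rule thus succeeds with probability at most
$$\Pr(\mathcal G^c)+\Pr\big(\mathcal G,\ \max_{i\ne j}Z_{ij}>\sqrt b\big)+2\sqrt b. \tag{14}$$

Fix an integer $p>4/\delta$, and expand $Z_{ij}^p$ as a sum over sets $S_1,\dots,S_p$. Each term involves at most $pK$ outputs. By (13), their law restricted to $\mathcal G$ is bounded by a constant, depending only on $p$ and $K$, times the product law.

Under the product law, integrate from $S_p$ down to $S_1$. Suppose that a set contains $q$ indices outside $\{i,j\}$ and the earlier sets. By (1), integrating its factor over these indices gives at most $b\,n^{-q}$. There are at most $2^{pK}m^q$ choices for such a set. Summing over $q$ gives $\mathbb E[Z_{ij}^p;\mathcal G]=O(b^p)$.

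By Markov's inequality, the middle term of (14) is $O(m^2b^{p/2})$, which tends to $0$.

### B.2 A linking rule

Put $\beta=n^{\delta/K}$. Call a tuple of size $k\in[2,K]$ *strong* if $\ell_k>\beta^{k-1}$. The expected number of strong sibling sets among the first $m'$ outputs is
$$F(m')=\sum_{k=2}^K\binom{m'}k n^{1-k}\,\Gamma_k(\text{strong}).$$
The hypothesis and (6) give $F(m)\to\infty$. Fix $T>0$ and take the least $m'$ with $F(m')\ge T$. Since $F(m')\le m'^2/n$, we have $m'\to\infty$. By minimality, $F(m')\le2T$ eventually.

The rule looks for an inclusion-minimal strong set among the first $m'$ outputs, and returns two of its indices.

Consider a minimal strong $k$-tuple, and a partition of it into at least two blocks. Its density in (13) is at most $\beta^{k-2}<\ell_k/\beta$. The expected number of minimal strong sets that are not sibling sets is therefore $O(T/\beta)$, which tends to $0$.

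It remains to show that a strong set exists. For some $k$, the number $X$ of strong sibling $k$-sets has mean at least $T/K$. Pairs of such sets with different parents contribute at most $(\mathbb EX)^2$ to $\mathbb EX^2$. Pairs with the same parent contribute at most $(1+2^K\sum_{q\ge1}\lambda^q)\,\mathbb EX$, where $q$ counts the new indices in the second set.

Chebyshev's inequality gives $\Pr(X=0)\le2K/T$ for large $n$. Since $T$ is arbitrary, linking is possible. ∎

### B.3 Typical training sets

Let $\phi(J,Y)\in[0,1]$, and let $\phi_J$ be its expectation given $J=(J_1,\dots,J_m)$ and the training set. For a nonempty set $T$ of training indices, let $\phi_J^T$ be the corresponding component in the Hoeffding decomposition of $\phi_J$.

This component vanishes unless $T\subseteq\{J_1,\dots,J_m\}$, an event of probability at most $m/n$. By Cauchy–Schwarz,
$$\|\mathbb E_J\phi_J^T\|_2^2\le\frac mn\,\mathbb E_J\|\phi_J^T\|_2^2.$$
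Summing over $T$ gives $\mathrm{Var}(\mathbb E_J\phi_J)\le m/4n$.

## C. Gaussian mixtures: proof of Theorem 3

### C.1 Large deviations of the sibling likelihood

First take $v=0$, and rescale so that $P$ is standard Gaussian. Under $\Gamma_k$ the coordinates are independent. Each is a Gaussian $k$-vector whose covariance has the eigenvalue $1+(k-1)r$ once and $1-r$ with multiplicity $k-1$.

An eigenvalue $1+x$ contributes $\frac12[xg^2-\log(1+x)]$ to $\log L_k$, with $g$ standard Gaussian. The logarithmic moment generating function of this term is $\frac12[\theta\omega(x)+\omega(-\theta x)]$. Therefore
$$\mathbb E_{\Gamma_k}L_k^\theta=e^{d\psi_k(\theta)}=n^{\Psi_k(\theta)+o(1)}, \tag{15}$$
where in the limit (ii) we use $r\to0$ and $\omega(x)\sim x^2/2$.

Suppose for now that we are not in the case $u=0$. Then $\Psi_k$ is smooth on an open interval containing $0$ and diverges at its ends. Its Legendre transform $\Psi_k^*$ is finite and continuous on $\mathbb R$. The Gärtner–Ellis theorem [22, Theorem 2.3.6] gives, for every real $y$,
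$$\Gamma_k(L_k>n^y)\ge n^{-\Psi_k^*(y)-o(1)}. \tag{16}$$

For general $v$, rotate $v$ onto the first axis. Then $L_k=L_k'L_k''$, with factors that are independent under $\Gamma_k$. Here $L_k''$ is the Gaussian ratio in dimension $d-1$. Since $\Gamma_k(L_k'\ge1/2)\ge1/2$, the bound (16) persists.

For $\theta\ge0$, the quantity $\mathbb E_{\Gamma_k}L_k^\theta=\mathbb E_{P^{\otimes k}}L_k^{1+\theta}$ can only increase if each output is tagged with the class of its parent. With tags it equals $2^{(k-1)\theta}e^{d\psi_k(\theta)}$. So (15) persists as an upper bound for $\theta\ge0$, up to a constant factor.

### C.2 The exponents

Put $E_k(y)=\sup_{\theta\ge0}[\theta y-\Psi_k(\theta)]=\inf_{y'\ge y}\Psi_k^*(y')$. Markov's inequality and (16) give $\Gamma_k(L_k>n^y)=n^{-E_k(y)+o(1)}$. For $m=\lfloor n^x\rfloor$, the $k$-th term of $C(n^{\pm\delta})$ is thus
$$n^{kx-(k-1)-E_k(k-1\pm\delta)+o(1)}.$$
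The function $E_k$ is continuous, and by (6) only finitely many $k$ matter. Theorem 2 with small $\delta$ gives $\kappa_L$.

For detection, let $\theta_*$ maximize $\theta(k-1)-\Psi_k(\theta)$ on $[0,1]$. The inequality $\min(1,\ell)\le\ell^{\theta_*}$ gives
$$\mathbb E_{\Gamma_k}\min(1,\ell_k)\le n^{\Psi_k(\theta_*)-\theta_*(k-1)+o(1)}.$$
For the reverse bound take $y=\Psi_k'(\theta_*)$. Optimality of $\theta_*$ gives $(k-1-y)_+=\theta_*(k-1-y)$, and $\Psi_k^*(y)=\theta_*y-\Psi_k(\theta_*)$. By (16), the event $\{L_k>n^y\}$ alone yields the same exponent. Theorem 1 now gives $\kappa_D=\inf_k\kappa_k$, where
$$\kappa_k=\max_{0\le\theta\le1}\frac{(k-1)(1+\theta)-\Psi_k(\theta)}k.$$

If $u=0$, the upper bounds alone show that both tasks are impossible for every $x<1$. Take $\theta=1$ for $B$, and $\theta=2$ for $C(n^{-1/2})$. This agrees with the stated formulas.

### C.3 Pairs are optimal for detection

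Let $j=k-1$ and $\theta\in[0,1]$. Then
$$2\psi_k(\theta/j)=\frac\theta j\,\omega(jr)+\theta\,\omega(-r)+\omega(-\theta r)+j\,\omega(\theta r/j).$$
The ratio $\omega(x)/x^2=\int_0^1s\,(1+sx)^{-1}ds$ is decreasing. So $\omega(jr)\le j^2\omega(r)$ and $\omega(r)\le\omega(-r)$. The first two terms therefore sum to at most $\frac k2\theta[\omega(r)+\omega(-r)]$. Convexity gives $j\omega(\theta r/j)\le\omega(\theta r)$.

It follows that $\psi_k(\theta/j)/k\le\psi_2(\theta)/2$, and the same holds for $\Psi_k$. Hence
$$\kappa_k\ge1-\frac{1-\theta}k-\frac{\Psi_k(\theta/j)}k\ge\frac{1+\theta-\Psi_2(\theta)}2. \tag{17}$$
Maximizing over $\theta$ gives $\kappa_k\ge\kappa_2$. This completes the proof of Theorem 3. ∎

### C.4 Explicit formulas in the limit (ii)

The function to be maximized is $(1-1/k)(1+\theta)(1-ku\theta)$. Taking $k=2$ and $\theta\in[0,1]$ gives (3).

Over all $\theta\ge0$, the maximum is $1-1/k$ if $ku\ge1$. Otherwise it is
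$$\Phi_k=\Big(1-\frac1k\Big)\frac{(1+ku)^2}{4ku}.$$
Note that $\Phi_k\ge1-1/k$ for every $k$. Suppose $u<1/2$ and let $k=\lceil1/u\rceil\ge3$. Then $(k-1)u\in[1-1/k,1)$, so
$$\Phi_{k-1}\le\frac{k-2}{k-1}\Big(1+\frac1{4k(k-1)}\Big)<1-\frac1k.$$
Sizes of at least $1/u$ are thus never optimal, which proves (4).

Minimizing $\Phi_k$ amounts to minimizing $uz+z/(1+z^2)$ over $z=\sqrt{k-1}$. A size $k>2$ beats size $2$ exactly when
$$u<\frac{z-1}{2(1+z^2)}.$$
The right side is unimodal, with its maximum at $z=1+\sqrt2$. Among integers $k$ it is largest at $k=7$, where it equals $u_*$.

The optimal size is nonincreasing in $u$, so it is at least $7$ for $u<u_*$. For $z>\sqrt3$, the function $z/(1+z^2)$ is strictly convex and decreasing. Hence each $k\ge7$ is optimal on an interval of values of $u$.

Finally, $u_*<1/6$, so $\kappa_L=\kappa_D$ for $u\ge1/6$. For $0<u<1/6$ we have
$$\Phi_2-(1-2u)=\frac{(1-6u)^2}{16u}>0.$$
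For $k\ge3$, the first inequality of (17) at $\theta=1$ gives $\kappa_k\ge1-3u/2$. Since the linking expression for size $k$ is at least $\kappa_k$, we conclude that $\kappa_L>\kappa_D$ in this range.
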